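# When Is the Greedy Answer the Furthest Answer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\varepsilon$-best-answer identification, some correct answers are cheaper to verify than others. Jourdan and Degenne showed that in linear bandits the cheapest one, called the furthest answer, can differ from the greedy answer, which has the highest mean. In standard Gaussian bandits the greedy answer is always furthest. We ask which problems share this property, and find that it is governed by mirror symmetry.

For combinatorial pure exploration we give a complete characterization. A greedy answer is furthest on every instance if and only if the endpoints of each edge of the answer polytope are exchanged by a reflection of the whole problem. The answer set must then be a product of hypersimplices, half-cubes and cross-polytopes. On a matroid, the worst-case loss of the greedy answer is a factor of exactly $1$ or exactly $2$. For arbitrary linear bandits with a fixed allocation, we prove that the property characterizes the orbits of finite reflection groups, among answer sets whose triangular faces are equilateral.

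## 1 Introduction

In fixed-confidence pure exploration, an agent samples noisy arms until it can answer a question with error probability at most $\delta$. In $\varepsilon$-best-answer identification ($\varepsilon$-BAI), any answer whose mean is within $\varepsilon$ of the best is accepted. The agent must therefore decide which correct answer to verify. The asymptotic lower bound on the sample complexity is set by the one that is easiest to verify (Degenne & Koolen, 2019), called the *furthest answer*.

The *greedy answer* is far more convenient, since it takes one linear optimization to find. In Gaussian multi-armed bandits with equal variances it is also furthest (Garivier & Kaufmann, 2021), and the optimality of the Top Two algorithm of Jourdan et al. (2023) rests on this fact. In linear bandits, Jourdan & Degenne (2022) proved that recommending the greedy answer is asymptotically sub-optimal on every instance where it is not furthest. Their simulations found such instances regularly, with a loss of up to about ten percent on average.

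Their criterion involves the unknown parameter, whereas the designer of an algorithm knows only the arms and the answers. This leads to our question: *for which arms and answers is a greedy answer furthest on every instance?*

**Contributions.** **(1)** We settle the question for combinatorial pure exploration, with any family of subsets and any known variances (Theorem 3.2). We list the possible answer sets (Corollary 3.3). **(2)** We show that the greedy answer loses at most a factor $4$ in linear bandits and $2$ in combinatorial ones (Proposition 2.1). The factor $2$ is tight on every matroid that is not a direct sum of uniform matroids (Corollary 3.4). **(3)** For arbitrary arms and answers, we study when the greedy answer always maximizes the stopping statistic of a given allocation. If the triangular faces are equilateral, this happens exactly for orbits of finite reflection groups (Theorem 4.1). For simplices, it happens exactly for ultrametrics (Proposition 4.2).

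That symmetry suffices follows from classical reflection arguments. Our main work is to prove that it is necessary.

### 1.1 Problem Statement

**Transductive Linear Bandits.** The arms $\mathcal K$ and the answers $\mathcal Z$ are finite subsets of $\mathbb R^d$. The arms span $\mathbb R^d$ and $|\mathcal Z|\ge2$. Pulling $a$ returns $\langle\mu,a\rangle$ plus standard Gaussian noise, where $\mu\in\mathbb R^d$ is unknown. For $w\in\mathbb R_+^{\mathcal K}$, let $V_w=\sum_aw^aaa^{\mathsf T}$.

We fix $\varepsilon>0$ and use additive $\varepsilon$-optimality. The greedy answers are $z^\star(\mu)=\arg\max_{z\in\mathcal Z}\langle\mu,z\rangle$. The alternative $\neg_\varepsilon z$ is the set of $\lambda\in\mathbb R^d$ such that $\langle\lambda,x-z\rangle\ge\varepsilon$ for some $x\in\mathcal Z$.

**Characteristic Times.** With $w$ ranging over probability vectors, let
$$T_\varepsilon(\mu,z)^{-1}=\max_w\inf_{\lambda\in\neg_\varepsilon z}\tfrac12\|\mu-\lambda\|_{V_w}^2,$$
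$$T_\varepsilon(\mu)=\min_{z\in\mathcal Z}T_\varepsilon(\mu,z),\qquad T_{g,\varepsilon}(\mu)=\min_{z\in z^\star(\mu)}T_\varepsilon(\mu,z).$$
The furthest answers are the minimizers in $T_\varepsilon(\mu)$.

The stopping time of any $(\varepsilon,\delta)$-PAC strategy satisfies $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\ln(1/\delta)\ge T_\varepsilon(\mu)$ (Degenne & Koolen, 2019). If the probability of returning a non-greedy answer vanishes as $\delta\to0$, the bound rises to $T_{g,\varepsilon}(\mu)$ (Jourdan & Degenne, 2022, Lemma 2.2).

**Polytopes and Reflections.** Vertices, edges and faces are those of $\operatorname{conv}\mathcal Z$. We identify a face with its set of answers $z^\star(\nu)$. We use two standard facts: the graph of a polytope is connected, and a non-greedy vertex has a neighbor with strictly higher mean.

Given an inner product, $\sigma_{zz'}$ denotes the orthogonal reflection that exchanges $z$ and $z'$. We call $\mathcal Z$ *reflective* if all its points are vertices and $\sigma_{zz'}(\mathcal Z)=\mathcal Z$ for every edge $zz'$.

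Reflective sets are exactly the orbits of finite reflection groups. Indeed, the edge reflections of a reflective set act transitively on it. Conversely, the normal cones of an orbit are unions of chambers, so their walls lie in mirrors of the group.

## 2 Comparing Greedy and Furthest Answers

### 2.1 Price of Greed

**Verification Cost.** Call $b_x=\varepsilon+\langle\mu,z-x\rangle$ the *margin* of $z$ against $x$. When it is positive, the $V_w$-distance from $\mu$ to the half-space $\{\lambda:\langle\lambda,x-z\rangle\ge\varepsilon\}$ is $b_x/\|x-z\|_{V_w^{-1}}$. Rescaling $w$ gives $T_\varepsilon(\mu,z)=2C(\mu,z)$, where
$$C(\mu,z)=\inf\Big\{\sum_aN^a\ :\ N\in(0,\infty)^{\mathcal K},\ \ \|x-z\|_{V_N^{-1}}\le b_x\ \text{ for all }x\in\mathcal Z\Big\}.\tag{1}$$
Requiring positive counts is harmless, as one can mix in a little uniform sampling.

The *cost* $C(\mu,z)$ is finite exactly when all margins are positive. It is non-increasing in the margins and homogeneous of degree $-2$. Hence it is continuous in $\mu$ wherever it is finite.

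The *price of greed* of a problem is $\Pi=\sup_\mu T_{g,\varepsilon}(\mu)/T_\varepsilon(\mu)$. By scaling, it does not depend on $\varepsilon$. Proposition 2.1 bounds it by adapting the factor-two argument for midpoint solutions in min-max regret optimization (Kasperski & Zieliński, 2006; Conde, 2012).

**Proposition 2.1.** *Let $z^\star$ be greedy and let $z$ have gap $\Delta=\langle\mu,z^\star-z\rangle$. Then*
$$C(\mu,z^\star)\le\max\{1,\,2-2\Delta/\varepsilon\}^2\,C(\mu,z).$$
*Hence $\Pi\le4$, with equality for some problem. If $\mathcal Z\subseteq\{0,1\}^d$ and the arms are multiples of the basis vectors, then $\Pi\le2$.*

In particular, an answer that is cheaper than a greedy one is always $\varepsilon/2$-optimal.

### 2.2 Ties and Faces

Our necessary conditions come from parameters with several greedy answers. Call a problem *balanced* if, for every $\mu$, all greedy vertices have the same cost. Write $C_F$ for the cost when the answers are restricted to a face $F$. Lemma 2.2 shows that an imbalance on any face makes the greedy answer sub-optimal on an open set of instances.

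**Lemma 2.2.** *(a) If a problem is not balanced, then $T_{g,\varepsilon}>T_\varepsilon$ on a non-empty open set of parameters with a unique greedy answer.*

*(b) Let $F=z^\star(\nu)$ and $z\in F$. As $t\to\infty$, $C(\mu+t\nu,z)\to C_F(\mu,z)$, and $z^\star(\mu+t\nu)$ is eventually the set of greedy answers of $\mu$ within $F$. Hence the faces of a balanced problem are balanced.*

## 3 Combinatorial Pure Exploration

In a *combinatorial problem* (Chen et al., 2014), $\mathcal Z\subseteq\{0,1\}^d$ and coordinate $i$ is observed with known standard deviation $s_i>0$. Equivalently, $\mathcal K=\{e_i/s_i\}_{i\le d}$. We identify answers with subsets and write $s(A)=\sum_{i\in A}s_i$. In this section reflections refer to the inner product $\sum_is_iu_iu_i'$, whose squared distance on $\mathcal Z$ is $D(x,z)=s(x\triangle z)$.

### 3.1 Characterization

Each non-constant coordinate splits $\mathcal Z$ into two classes. We call this unordered partition a *cut*. The *weight* of a cut is the sum of $s_i$ over the coordinates that induce it.

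**Definition 3.1.** A combinatorial problem is *mirror symmetric* if $\mathcal Z$ is reflective and every edge reflection maps each cut to a cut of the same weight.

When the variances are equal and no cut is repeated, the last condition says that each edge reflection permutes the coordinates, up to complementation. Theorem 3.2 shows that mirror symmetry is exactly what the greedy answer needs.

**Theorem 3.2.** *For a combinatorial problem, the following are equivalent.*

1. *$T_{g,\varepsilon}(\mu)=T_\varepsilon(\mu)$ for all $\mu\in\mathbb R^d$.*
2. *The problem is balanced.*
3. *The problem is mirror symmetric.*

**Technical Difficulties.** Balance only equates the values of two design problems. These have no closed form, their optimal allocations differ, and most answers are inactive in both. We first use faces on which the cost at $\mu=0$ can be computed. They show that $\mathcal Z$ is centrally symmetric inside every subcube spanned by two answers, and that its triangular faces are equilateral. A connectivity argument turns these local facts into global reflections. The symmetry of the weights is then recovered from an identity between sums of square roots on a well-chosen simplex face.

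### 3.2 Consequences

Corollary 3.3 lists the answer sets. A *hypersimplex* is the family of $m$-subsets of $[n]$, a *half-cube* is the family of even subsets of $[n]$, and a *cross-polytope* is $\{\pm e_1,\dots,\pm e_n\}$.

**Corollary 3.3.** *If a combinatorial problem has $\Pi=1$, then $(\mathcal Z,\sqrt D)$ is isometric to a product of scaled hypersimplices, half-cubes and cross-polytopes. Every such product arises.*

Matroids are the set systems on which greedy optimization is exact. Corollary 3.4 shows that, for verification, all but the simplest of them are worst cases.

**Corollary 3.4.** *Let $\mathcal Z$ be the set of bases of a matroid, with equal variances. Then $\Pi=1$ if the matroid is a direct sum of uniform matroids, and $\Pi=2$ otherwise.*

**Examples.** The following cases are checked in Appendix D.

| Answers | $\Pi=1$ if and only if |
|---|---|
| Single arms or $m$-subsets ($d\ge3$, $0<m<d$) | all variances are equal |
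| All subsets | always |
| Spanning trees of a simple graph, equal variances | no edge lies on two cycles |
| Perfect matchings of $K_{n,n}$ ($n\ge2$), equal variances | $n=2$ |

Thus unequal variances already make the greedy answer sub-optimal in unstructured bandits with three arms.

## 4 Instantaneous Furthest Answers

We return to arbitrary arms and answers. Fix an allocation $w$ with $V_w$ invertible, and write $|u|=\|u\|_{V_w^{-1}}$. In this section lengths and reflections refer to this norm. The *instantaneous furthest answers* $z_F(\mu,w)$ of Jourdan & Degenne (2022) are the maximizers of
$$\rho_z(\mu)=\min_{x\ne z}\frac{\varepsilon+\langle\mu,z-x\rangle}{|x-z|}.$$
At the empirical mean and counts, $\max\{\rho_z,0\}^2/2$ is the generalized likelihood ratio used to stop and recommend $z$.

We say that *greed is free at $w$* if $z_F(\mu,w)$ contains a greedy answer for every $\mu$. In that case, searching over candidate answers never increases the stopping statistic. Theorem 4.1 shows that this again forces a reflection group.

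**Theorem 4.1.** *The following are equivalent.*

1. *Greed is free at $w$, and every triangular face of $\mathcal Z$ is equilateral.*
2. *$\mathcal Z$ is an orbit of a finite reflection group.*

The condition on triangles is vacuous for polytopes without triangular faces, such as zonotopes. Proposition 4.2 shows that it cannot be dropped.

**Proposition 4.2.** *If $\mathcal Z$ is affinely independent, greed is free at $w$ if and only if $\mathcal Z$ is ultrametric, that is, $|x-z|\le\max\{|x-y|,|y-z|\}$ for all $x,y,z\in\mathcal Z$.*

**Examples.** The two results settle the planar case. Greed is free exactly for orbits of dihedral groups and for triangles whose two longest sides are equal. Greed is also free for rankings with arbitrary position weights under uniform sampling, since these form an orbit of the symmetric group. In standard bandits, it is free exactly when all arms, except possibly one, receive the largest weight.

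**Technical Difficulties.** A tie between adjacent answers only constrains the answers that are active in $\rho$, so it gives no global symmetry directly. We study the subdivision of $\operatorname{conv}\mathcal Z$ defined by its enclosing spheres, and show that each cell is reflective. Each cell then contains the center of its sphere. Only the smallest enclosing sphere has this property, so there is a single cell.

## 5 Related Work

**Multiple Correct Answers.** The lower bound of Degenne & Koolen (2019) has been extended to infinite answer sets (Poiani et al., 2025). Wang & You (2026) nominate answers by their likelihood ratio in structured selection problems. Maiti et al. (2026) study the minimax complexity of linear $\varepsilon$-BAI. The closest positive result we know is that of Garivier & Kaufmann (2021) for standard bandits, which the implication $3\Rightarrow1$ of Theorem 3.2 extends. We know of no earlier necessary condition.

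**Min-Max Regret.** We have $\rho_z(\mu)\ge r$ exactly when the worst regret of $z$ on the ellipsoid $\{\lambda:\|\lambda-\mu\|_{V_w}\le r\}$ is at most $\varepsilon$. Section 4 therefore also describes when the midpoint solution minimizes the worst regret for every center and radius. Chassein & Goerigk (2016, Theorem 5) proved that it does so on the cube, for uncertainty sets symmetric about the axes.

**Symmetry.** Optimality of the natural selection rule under symmetry goes back to Bahadur & Goodman (1952). The corresponding monotonicity theory for reflection groups is due to Eaton & Perlman (1977). Our sufficiency proofs use their reflection idea.

Corollary 3.3 rests on the classification of minuscule weights (Bourbaki, 2005). The same polytopes appear in the classification of reflective graphs (Münch, 2022). The midpoint property in Lemma C.1 implies the one studied by Naddef & Pulleyblank (1981). The excluded minor used for Corollary 3.4 is known (Gershkoff & Oxley, 2018).

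## 6 Conclusion

In combinatorial pure exploration, the greedy answer attains the characteristic time on all instances exactly when the problem is mirror symmetric. Otherwise it loses on an open set of instances, by a factor of at most two.

Our results do not classify general linear bandits with optimized allocations. For a fixed allocation, answer sets with a non-equilateral triangular face are classified only when they are simplices. Multiplicative $\varepsilon$-optimality and constrained parameter sets are also left open.

## A Outline

- Appendix B proves the results of Section 2.
- Appendix C proves Theorem 3.2.
- Appendix D derives its consequences.
- Appendix E proves Theorem 4.1 and Proposition 4.2.

## B Proofs Related to the Price of Greed

### B.1 Proof of Proposition 2.1

Let $N$ be feasible for $z$ in (1), and write $\|\cdot\|$ for the $V_N^{-1}$-norm. With $\Delta_x$ the gap of $x$, we have $\|x-z\|\le\varepsilon+\Delta_x-\Delta$ and $\|z^\star-z\|\le\varepsilon-\Delta$. Therefore
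$$\|x-z^\star\|\le2(\varepsilon-\Delta)+\Delta_x\le\max\{1,2-2\Delta/\varepsilon\}\,(\varepsilon+\Delta_x).$$
Rescaling $N$ gives the first claim.

For tightness, take $\mathcal K=\{1\}$ and $\mathcal Z=\{-1,0,1\}$. As $\mu\downarrow0$, the cost of the greedy answer $1$ tends to $4/\varepsilon^2$, and the cost of $0$ tends to $1/\varepsilon^2$.

In the combinatorial case, the squared norm is a weighted Hamming distance on $\mathcal Z$. Hence $\|x-z^\star\|^2\le\|x-z\|^2+\|z-z^\star\|^2\le2(\varepsilon+\Delta_x)^2$. ∎

### B.2 Proof of Lemma 2.2

(a) Let $z,z'$ be greedy vertices with $C(\mu,z)>C(\mu,z')$. By continuity, the inequality holds near $\mu$. Every neighborhood of $\mu$ meets the open set where $z$ is the only greedy answer.

(b) The margins of $z$ against answers of $F$ do not depend on $t$, and its other margins tend to infinity. So $C(\mu+t\nu,z)\ge C_F(\mu,z)$, and every $N$ that is feasible for $F$ is eventually feasible for $\mathcal Z$. For large $t$, every answer of $F$ beats every answer outside $F$, which gives the claim on greedy answers. ∎

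## C Proof of Theorem 3.2

Put $v_i=s_i^2/N^i$ and $v(A)=\sum_{i\in A}v_i$. For positive margins, (1) becomes
$$C(\mu,z)=\inf\Big\{\sum_i\frac{s_i^2}{v_i}\ :\ v>0,\ \ v(x\triangle z)\le b_x^2\ \text{ for all }x\Big\}.\tag{2}$$
Coordinates that are constant on the answer set cost nothing, and we drop them. By Cauchy–Schwarz,
$$\min\Big\{\sum_{i\in A}\frac{s_i^2}{v_i}\ :\ v(A)=u\Big\}=\frac{s(A)^2}{u}.\tag{3}$$
So the coordinates that induce the same cut can be merged, and the cost depends only on the weighted cuts.

The *support* of an edge $zz'$ is $z\triangle z'$, and its *weight* is $D(z,z')$. Its reflection is
$$\sigma_{zz'}x=x+k(x)(z'-z),\qquad k(x)=\frac{D(x,z')-D(x,z)}{D(z,z')}.\tag{4}$$
Since $D$ is a metric, $|k(x)|\le1$ on $\mathcal Z$. Complementing a coordinate only changes the sign of $\mu_i$, so we may always assume that a chosen answer is $\emptyset$.

The implication $1\Rightarrow2$ is Lemma 2.2(a).

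### C.1 Symmetry Is Sufficient

We prove $3\Rightarrow1$. Let $z$ be a non-greedy answer with finite cost. Let $z'$ be a neighbor with higher mean, and put $\sigma=\sigma_{zz'}$. By (4), the margin of $z'$ against $\sigma x$ is
$$\varepsilon+\langle\mu,z'-\sigma x\rangle=b_x+(1-k(x))\langle\mu,z'-z\rangle\ge b_x.$$
Take a vector $v$, indexed by cuts, that is feasible for $z$, and transport it by $\sigma$. A cut separates $x$ from $z$ exactly when its image separates $\sigma x$ from $z'$. The new vector is therefore feasible for $z'$. It has the same objective value because weights are preserved.

Thus $C(\mu,z')\le C(\mu,z)$. Repeating this step leads to a greedy answer. ∎

### C.2 Balanced Problems Are Reflective

For the rest of Appendix C, the problem is balanced. Let $[z,x]$ be the set of answers that agree with $z$ and $x$ wherever these two agree. It is a face.

**Lemma C.1.** *(a) If $y\in[z,x]$, then $z+x-y\in\mathcal Z$.*

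*(b) Distinct answers $z,x$ are adjacent if and only if $[z,x]=\{z,x\}$.*

*(c) Every set $x\triangle z$ is a disjoint union of supports of edges at $z$.*

*Proof.* (a) Let $F=[z,x]$ and $I=x\triangle z\neq\emptyset$. At $\mu=0$, the constraints of $z$ within $F$ reduce to $v(I)\le\varepsilon^2$. By (3), $C_F(0,z)=s(I)^2/\varepsilon^2$.

Suppose $z+x-y\notin\mathcal Z$. Then $u\triangle y$ is a proper subset of $I$ for every $u\in F$. The optimal $v$ for $z$ satisfies all the constraints of $y$ strictly, so $C_F(0,y)<C_F(0,z)$. This contradicts the balance of $F$.

(b) A face with two elements is an edge. If $[z,x]$ has a third element $y$, then by (a) the segment $zx$ shares its midpoint with a segment between two other answers. It is then not an edge.

(c) If $x\ne z$ is not adjacent to $z$, take a third element $y\in[z,x]$ and put $y'=z+x-y$. Then $x\triangle z$ is the disjoint union of the smaller sets $y\triangle z$ and $y'\triangle z$. Conclude by induction. ∎

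**Lemma C.2.** *Every triangular face is equilateral.*

*Proof.* Each non-constant coordinate separates one vertex of the triangle from the other two. Let $a_j$ be the total weight of the coordinates that separate vertex $j$. By (2) and (3), $\varepsilon^2$ times the cost of vertex $1$ at $\mu=0$ is
$$\inf_{0<u<1}\Big\{\frac{a_1^2}{u}+\frac{a_2^2+a_3^2}{1-u}\Big\}=a_1^2+a_2^2+a_3^2+2a_1\sqrt{a_2^2+a_3^2}.$$
Equality of the three costs gives $a_1a_2=a_1a_3=a_2a_3$. The vertices are distinct, so at most one $a_j$ vanishes. Hence none does, and $a_1=a_2=a_3$. ∎

**Lemma C.3.** *Let $zy$ and $zy'$ be distinct edges whose supports meet. Then $yy'$ is an edge, and the three edges have the same weight $L$. The supports of $zy$ and $zy'$ overlap in weight $L/2$.*

*Proof.* Assume $z=\emptyset$, so that the supports are $y$ and $y'$.

*Step 1: two edges in a common 2-face.* Suppose that the 2-face has a vertex $x\notin\{z,y,y'\}$. By Lemma C.1(c), $x$ is a sum of at least two neighbors of $z$ with disjoint supports. Applying the linear form that exposes the face shows that these neighbors lie in the face. They must be $y$ and $y'$, whose supports meet, which is a contradiction. So the face is a triangle, and $s(y)=s(y')$ by Lemma C.2.

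*Step 2: equal weights in general.* Consider the polytope $\{u\in\operatorname{cone}\mathcal Z:\sum_ju_j=1\}$. Its vertices correspond to the edges at $z$, and its edges to the 2-faces at $z$.

Fix $i\in y\cap y'$. The vertices with $u_i>0$ induce a connected graph, since each has an increasing path to the face that maximizes $u_i$. Step 1 applies along every edge of this graph. Hence $s(y)=s(y')=L$.

*Step 3: the third edge.* The set $B=y\setminus y'$ is non-empty, and $s(y\triangle y')<2L$. Partition $y\triangle y'$ into supports of edges at $y$. A part that meets $B$ meets the support of $yz$, so it has weight $L$ by Step 2 applied at $y$. There is thus exactly one such part, and it contains $B$.

Let $yu$ be the corresponding edge. Then $\emptyset\ne y\cap y'\subseteq u\subseteq y'$. Since $[z,y']=\{z,y'\}$, we get $u=y'$. So $yy'$ is an edge of weight $L$, and $s(y\cap y')=L/2$. ∎

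**Lemma C.4.** *For every edge $zz'$ and every answer $x$, we have $k(x)\in\{-1,0,1\}$ and $\sigma_{zz'}x\in\mathcal Z$.*

*Proof.* Let $z=\emptyset$, $z'=I$ and $L=s(I)$. By Lemmas C.1(c) and C.3, $s(x\cap I)$ is a multiple of $L/2$. Hence $k(x)=1-2s(x\cap I)/L\in\{-1,0,1\}$.

If $k(x)=0$, then $x$ is fixed. If $k(x)=-1$, then $z'\in[z,x]$, and the image $x+z-z'$ is an answer by Lemma C.1(a). If $k(x)=1$, then $z\in[z',x]$, and the same argument applies. ∎

### C.3 Reflections Preserve the Weights

Fix an edge with $z=\emptyset$, $z'=I$ and $L=s(I)$, and let $\sigma$ be its reflection. Coordinates outside $I$ are unchanged by $\sigma$, so their cuts are fixed. It remains to treat the coordinates in $I$.

**Step 1. Reduction to patterns.** Consider the neighbors $y\ne z'$ of $z$ that meet $I$. Among them, let $Y$ be a maximal family whose members meet pairwise. The *pattern* of $i\in I$ is $p(i)=(y_i)_{y\in Y}$.

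Each such neighbor covers weight $L/2$ of $I$. One that is not in $Y$ is disjoint from some $y\in Y$, so its trace on $I$ is $I\setminus y$. By Lemma C.1(c), every answer with $k=0$ therefore has trace $y\cap I$ or $I\setminus y$ on $I$, for some $y\in Y$. Answers with $k=\pm1$ have trace $\emptyset$ or $I$.

It follows that if $i,j\in I$ and $p(j)=\mathbf 1-p(i)$, then $x_j=1-(\sigma x)_i$ for all $x\in\mathcal Z$. In that case $\sigma$ maps the cut of $i$ to the cut of $j$. It suffices to prove that complementary patterns have equal total weight.

**Step 2. A simplex face.** Let $S=\{z,z'\}\cup Y$ and $n=|S|$. By Lemma C.3, any two points of $S$ are joined by an edge of weight $L$. Thus $S$ is a regular simplex.

The function $h(x)=\sum_{u\in S}D(x,u)$ is affine on $\{0,1\}^d$ and equals $(n-1)L$ on $S$. Let $x\in\mathcal Z\setminus S$, and let $u\in S$ be nearest to $x$. By Lemma C.4, $D(x,u')-D(x,u)\in\{0,L\}$ for each other $u'\in S$.

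- If the difference is always $L$, then $h(x)>(n-1)L$.
- If it vanishes for some $u'$, then $x\triangle u$ meets the support of $uu'$. Lemmas C.1(c) and C.3 give $D(x,u)\ge L$, so $h(x)\ge nL$.

Hence $S$ is a face, and it is balanced. We restrict the answers to $S$.

**Step 3. Two equal costs.** Define
$$\Theta(\beta)=\inf\Big\{\sum_i\frac{s_i^2}{v_i}\ :\ v(I)\le\beta_0,\ \ v(y\triangle z)\le\beta_y\text{ for }y\in Y\Big\},$$
and define $\Theta'$ in the same way with $z'$ in place of $z$.

Means can be prescribed freely on a simplex. We can thus make $z$ and $z'$ greedy and give the points of $Y$ arbitrary positive gaps. By balance and homogeneity, $\Theta(\beta)=\Theta'(\beta)$ whenever $0<\beta_0<\beta_y$ for all $y\in Y$.

**Step 4. An identity between square roots.** Let $(q_y)_{y\in Y}$ be distinct powers of two. Put $\xi_i=\sum_yq_yy_i$ and $\xi_i'=\sum_yq_y(1-y_i)$. For $t>0$, set
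$$c_i=t+\xi_i,\quad c_i'=t+\xi_i'\quad(i\in I),\qquad c_i=c_i'=\xi_i\quad(i\notin I).$$
These numbers are positive on the coordinates that are not constant on $S$. Let $\phi=\sum_is_i\sqrt{c_i}$ and $\phi'=\sum_is_i\sqrt{c_i'}$.

Take $v_i=s_i/\sqrt{c_i}$, and define $\beta_0=v(I)$ and $\beta_y=v(y)$. Then
$$\Theta(\beta)\le\phi,\qquad t\beta_0+\sum_yq_y\beta_y=\sum_ic_iv_i=\phi.$$
Any $v'$ that is feasible for $\Theta'(\beta)$ therefore satisfies $\sum_ic_i'v_i'\le\phi$. By Cauchy–Schwarz, $\Theta'(\beta)\ge\phi'^2/\phi$.

As $t\to\infty$, $\beta_0$ tends to $0$. Each $\beta_y$ stays bounded away from $0$, because $y\not\subseteq I$. For large $t$, Step 3 thus gives $\phi'\le\phi$. Exchanging the roles of $z$ and $z'$ gives the reverse inequality. So for all large $t$,
$$\sum_{i\in I}s_i\sqrt{t+\xi_i}=\sum_{i\in I}s_i\sqrt{t+\xi_i'}.$$

Divide by $\sqrt t$ and expand in powers of $1/t$. No coefficient $\binom{1/2}{r}$ vanishes, so the finitely supported measures $\sum_{i\in I}s_i\delta_{\xi_i}$ and $\sum_{i\in I}s_i\delta_{\xi_i'}$ have the same moments. They are therefore equal. Since $\xi_i$ encodes $p(i)$ and $\xi_i'$ encodes $\mathbf 1-p(i)$, complementary patterns have equal weight.

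Together with Lemma C.4, this proves $2\Rightarrow3$. ∎

## D Consequences of Theorem 3.2

### D.1 Proof of Corollary 3.3

Place the origin at the centroid of $\mathcal Z$, which all edge reflections fix. Let $\Phi$ be the set of edge vectors. It is stable under its own reflections. Parallel edge vectors are equal up to sign, since their entries lie in $\{0,\pm1\}$.

By Lemma C.4, $2\langle x,\alpha\rangle/\langle\alpha,\alpha\rangle\in\{0,\pm1\}$ for all $x\in\mathcal Z$ and $\alpha\in\Phi$, in the weighted inner product. So $\Phi$ is a reduced crystallographic root system, and $\mathcal Z$ is the Weyl orbit of a minuscule weight. This orbit is a product over the irreducible components of $\Phi$.

By the classification of minuscule weights (Bourbaki, 2005, Ch. VIII, §7.3), each factor is one of the following:

- a hypersimplex, a cube, a half-cube or a cross-polytope;
- the 27-point orbit of $E_6$ or the 56-point orbit of $E_7$.

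A cube is a product of two-point hypersimplices. To exclude the exceptional orbits, note that each factor appears as a face, so some coordinate takes exactly two values on it. That coordinate takes values in $\{0,\pm1\}$ on the roots, so it is a minuscule coweight. But minuscule coweights split the exceptional orbits into levels of sizes $1,16,10$ and $1,27,27,1$.

Conversely, hypersimplices and half-cubes with equal variances are mirror symmetric. Their edge reflections swap two coordinates and possibly complement both. For the cross-polytope, index the coordinates by $\eta\in\{\pm1\}^n$ and encode $\pm e_j$ as $((1\pm\eta_j)/2)_\eta$. Signed permutations then permute the coordinates. Finally, products of mirror symmetric problems are mirror symmetric, and each factor can be scaled through its variances. ∎

### D.2 Proof of Corollary 3.4

Take $s_i=1$. The edges of a matroid polytope are the single exchanges $z'=z-i+j$ (Gelfand et al., 1987). The reflection of such an edge is the transposition of $i$ and $j$.

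If all these transpositions preserve $\mathcal Z$, then $\mathcal Z$ is one orbit of a product of symmetric groups on disjoint blocks. The matroid is then a direct sum of uniform matroids. Such a sum is mirror symmetric, so it has $\Pi=1$.

For any other matroid, one of these transpositions fails to preserve $\mathcal Z$. Up to exchanging $i$ and $j$, the bases that contain $i$ and avoid $j$ are then of two kinds: $x-i+j$ is a base for some of them and not for others. These bases form a face, so two of different kinds are adjacent. They differ by exchanging two further elements $k$ and $l$.

Fix all coordinates except $i,j,k,l$. The resulting face $F$ contains $ik$, $jk$ and $il$, but not $jl$. The exchange axiom applied to $jk$ and $il$ shows that it also contains $ij$ and $kl$.

The answers $jk$ and $il$ differ in all four coordinates, so $C_F(0,jk)=16/\varepsilon^2$. The answer $ik$ differs from each other answer of $F$ in two coordinates. Setting every $v$-coordinate to $\varepsilon^2/2$ gives $C_F(0,ik)\le8/\varepsilon^2$.

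Choose $\mu$ near $0$ for which $jk$ is the only greedy answer in $F$. Continuity and Lemma 2.2(b) give $\Pi\ge2$. Proposition 2.1 gives equality. ∎

### D.3 Examples

For $m$-subsets, any three coordinates are the non-constant coordinates of some triangular face. Lemma C.2 forces their variances to be equal. For all subsets, each edge reflection complements one coordinate and fixes every cut.

The graphic matroid of a simple graph is a direct sum of uniform matroids exactly when each block is an edge or a cycle.

For matchings with $n\ge3$, a transposition and a 3-cycle on overlapping indices are both neighbors of the identity. The two supports meet and have sizes $4$ and $6$, which contradicts Lemma C.3. For $n=2$ there are two answers and a single cut, so the problem is mirror symmetric.

## E Proof of Theorem 4.1

After a linear change of variables, $|\cdot|$ is the Euclidean norm. Only differences of answers matter. We may therefore work in the affine hull of $\mathcal Z$ and choose its origin freely.

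### E.1 Symmetry Is Sufficient

Let $\mathcal Z$ be reflective. The reflection of a side of a triangular face preserves the plane of that face, so it fixes the third vertex. Hence the triangle is equilateral.

Let $z$ be non-greedy with $r=\rho_z(\mu)>0$. Let $z'$ be a neighbor with higher mean, and put $\sigma=\sigma_{zz'}$. If $|x-z'|\le|x-z|$, then
$$\varepsilon+\langle\mu,z'-x\rangle\ge\varepsilon+\langle\mu,z-x\rangle\ge r|x-z'|.$$
Otherwise $\sigma x-x$ is a positive multiple of $z'-z$, and
$$\varepsilon+\langle\mu,z'-x\rangle\ge\varepsilon+\langle\mu,z-\sigma x\rangle\ge r|\sigma x-z|=r|x-z'|.$$
Thus $\rho_{z'}(\mu)\ge\rho_z(\mu)$. Greedy answers have positive $\rho$, so we can start from a maximizer of $\rho$ and repeat this step until we reach a greedy answer. ∎

### E.2 Farthest Points

In this subsection we only assume that greed is free. Define
$$f(c)=\max_{x\in\mathcal Z}|x-c|^2,$$
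$$\Gamma_z(\mu)=f(z-\mu)-|\mu|^2=\max_{x\in\mathcal Z}\big\{|x-z|^2+2\langle\mu,x-z\rangle\big\}.$$

**Lemma E.1.** *Every answer is a vertex, and $\Gamma_z(\mu)$ takes the same value for all $z\in z^\star(\mu)$. The same holds within every face.*

*Proof.* Let $z$ be a vertex that is greedy for $\mu$, and let $y\in\mathcal Z$. Approaching $\mu$ by parameters whose only greedy answer is $z$ gives $\rho_z(\mu)\ge\rho_y(\mu)$. This also holds at all positive multiples of $\mu$.

We claim that $\Gamma_z(\mu)\le\Gamma_y(\mu)$. Since $\Gamma_y\ge0$, assume that $\Gamma_z(\mu)>0$ and that it is attained at $x$. Put $r=|x-z|$ and $\eta=r^2+\langle\mu,x-z\rangle$. Then $\Gamma_z(\mu)=2\eta-r^2$, so $\eta>0$. We have
$$\rho_y(\varepsilon\mu/\eta)\le\rho_z(\varepsilon\mu/\eta)\le\varepsilon r/\eta.$$
So some $x'$ satisfies $\langle\mu,x'-y\rangle\ge\eta-r|x'-y|$. This gives
$$\Gamma_y(\mu)\ge|x'-y|^2-2r|x'-y|+2\eta\ge2\eta-r^2,$$
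which proves the claim.

At $\mu=0$, the claim says that every vertex minimizes $f$ on $\mathcal Z$. As $f$ is strictly convex, there are no other answers. The claim then gives equality among greedy answers. For a face $z^\star(\nu)$, apply this at $\mu+t\nu$ with $t$ large. ∎

Let $\operatorname{Far}(c)$ be the set of answers farthest from $c$. The convex hulls of these sets subdivide $\operatorname{conv}\mathcal Z$. This is the farthest-point Delaunay subdivision, obtained by projecting the upper faces of the lifted points $(x,|x|^2)$ (Edelsbrunner & Seidel, 1986).

We call a full-dimensional set $S=\operatorname{Far}(c)$ a *cell* with center $c$. If $\nu$ exposes a face of $S$, that face equals $\operatorname{Far}(c-t\nu)$ for small $t>0$.

**Lemma E.2.** *Every edge of a cell is an edge of $\mathcal Z$.*

*Proof.* Write the edge as $\{z,x\}=\operatorname{Far}(0)$ by a choice of origin, and put $R=|z|=|x|$. The only greedy answer for the parameter $z$ is $z$, and likewise for $x$. So there is a largest $t>0$ such that $z$ is greedy for $\mu=z+tx$. At this $\mu$, some neighbor $z'$ of $z$ is also greedy.

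Suppose $z'\ne x$. Then $|z'|<R$ and $\langle\mu,z'\rangle=\langle\mu,z\rangle$, so $|z'-\mu|<|z-\mu|=tR$. Therefore
$$\sqrt{f(z'-\mu)}<R+tR=|x-(z-\mu)|\le\sqrt{f(z-\mu)}.$$
This contradicts Lemma E.1. Hence $x$ is a neighbor of $z$. ∎

This proof uses only Lemma E.1, so it also applies within each face.

**Lemma E.3.** *Let $zz'$ be an edge of a 2-face $F$. If $|x-z|\le|z'-z|$ for all $x\in F$, then $F$ is a triangle.*

*Proof.* By Lemma E.2, the subdivision of $F$ has no diagonal. So $F$ lies on a circle, whose center we take as the origin.

Put $\ell=|z'-z|$. By Lemma E.1 at $\mu=0$, the largest distance from each vertex of $F$ to the others is $\ell$. Any two longest chords of a planar set intersect, and $zz'$ is a side of $F$. Hence every chord of length $\ell$ has $z$ or $z'$ as an endpoint.

The circle contains at most two points at distance $\ell$ from $z$, and at most two at distance $\ell$ from $z'$. If $F$ is not a triangle, it is therefore $\{z,z',y,y'\}$ with $|y-z'|=|y'-z|=\ell$. Moreover, $z'$ is the only vertex at distance $\ell$ from $y$.

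Both $z$ and $y$ are farthest from $z'$, so both are greedy for $\mu=-tz'$ with $t>0$. For small $t$,
$$\Gamma_y(\mu)=\ell^2+2\langle\mu,z'-y\rangle<\ell^2+2\langle\mu,y'-z\rangle\le\Gamma_z(\mu).$$
This contradicts Lemma E.1. ∎

### E.3 Symmetry Is Necessary

Assume now also that triangular faces are equilateral. By Lemma E.3, each 2-face $F$ through an edge $zz'$ has a vertex $x_F\notin\{z,z'\}$ such that
$$|x_F-z|>|z'-z|,\quad\text{or } F\text{ is the equilateral triangle }zz'x_F.\tag{5}$$

**Lemma E.4.** *Let $zz'$ and $z'y$ be distinct edges of a cell $S$. Then $\sigma_{zz'}y\in S$.*

*Proof.* Take the center of $S$ as the origin. Put $e=z'-z$ and $\sigma=\sigma_{zz'}$. Note that $\sigma$ fixes the origin.

*Step 1: making $y$ active.* There are points $c$ arbitrarily close to $0$ with $\operatorname{Far}(c)=\{z',y\}$. Since $\langle z,e\rangle=-|e|^2/2$, we can choose one with $\langle z-c,e\rangle<0$.

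By Lemma E.2, $\{z',y\}=z^\star(\nu)$ for some $\nu$. Then $\operatorname{Far}(c-t\nu)=\{z',y\}$ for all $t\ge0$, and $\langle\nu,e\rangle>0$. Choose $t>0$ such that $\mu_0=z-c+t\nu$ is orthogonal to $e$. The maximum in $\Gamma_z(\mu_0)$ is attained exactly at $z'$ and $y$, and it equals $|e|^2$.

*Step 2: $z$ and $z'$ are greedy for $\mu_0$.* By Lemma E.2, $zz'$ is an edge of $\mathcal Z$. For each 2-face $F$ through it,
$$2\langle\mu_0,x_F-z\rangle\le|e|^2-|x_F-z|^2\le0.\tag{6}$$
Modulo $e$, the vectors $x_F-z$ span the extreme rays of the cone generated by $\mathcal Z-z$. Hence $z$ and $z'$ are greedy.

Lemma E.1 gives $\Gamma_{z'}(\mu_0)=\Gamma_z(\mu_0)$. Comparing the terms of $y$ in these two maxima yields $|y-z'|\le|y-z|$, that is, $\langle y,e\rangle\ge0$.

*Step 3: the case of a third greedy answer.* The greedy face then contains a 2-face $F$ through $zz'$, and equality holds throughout (6). So $x_F$ attains the maximum in $\Gamma_z(\mu_0)$, which forces $x_F=y$. By (5), $F$ is an equilateral triangle. Hence $\sigma y=y$.

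*Step 4: the case of two greedy answers.* For all $\mu\in e^\perp$ near $\mu_0$, both $z$ and $z'$ are greedy, and
$$\Gamma_{z'}(\mu)=\Gamma_z(\mu)=\max\big\{|e|^2,\ |y-z|^2+2\langle\mu,y-z\rangle\big\}.$$
The two terms are equal at $\mu_0$, and $y-z$ is not parallel to $e$. So the second term is the larger on a non-empty open subset of $e^\perp$. It must then coincide on $e^\perp$ with one of the finitely many affine functions that define $\Gamma_{z'}$.

Thus there is an answer $x\in y+\mathbb Re$ with $|x-z'|=|y-z|$. The only solutions on this line are $\sigma y$ and $y+e$. Since $\langle y,e\rangle\ge0$, the point $y+e$ is farther from the origin than $y$, so it is not an answer. Hence $\sigma y\in\mathcal Z$. As $|\sigma y|=|y|$, it belongs to $S$. ∎

**Each Cell Is Reflective.** Let $\mathcal N(u)$ be the set of neighbors of $u$ in the cell $S$. By Lemma E.4, $\sigma_{zz'}$ maps the tangent cone of $\operatorname{conv}S$ at $z'$ into the one at $z$. Exchanging $z$ and $z'$ shows that it maps it onto. Each extreme ray meets the sphere of $S$ in one further point, which is a neighbor. Hence $\sigma_{zz'}\mathcal N(z')=\mathcal N(z)$.

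A standard continuation argument makes this global. Suppose that an isometry $g$ satisfies $gu\in S$ and $g\mathcal N(u)=\mathcal N(gu)$ at some $u\in S$. For $u'\in\mathcal N(u)$, we have $gu'\in S$ and
$$g\mathcal N(u')=g\,\sigma_{uu'}\mathcal N(u)=\sigma_{gu,gu'}\,g\,\mathcal N(u)=\mathcal N(gu').$$
So the same property holds at $u'$, and by connectivity $gS=S$. This applies to every edge reflection of $S$.

**There Is Only One Cell.** The centroid of $S$ is fixed by all its edge reflections. It is therefore equidistant from the points of $S$, so it is the center $c$ of the cell. For any point $c'$,
$$f(c')\ge\frac1{|S|}\sum_{x\in S}|x-c'|^2=f(c)+|c'-c|^2.$$
Thus $c$ is the unique minimizer of $f$. All cells have the same center, so there is only one. Since every answer is a vertex, that cell is $\mathcal Z$. Hence $\mathcal Z$ is reflective. ∎

### E.4 Proof of Proposition 4.2

In a simplex, every triple of answers is a face. If greed is free, Lemma E.1 at $\mu=0$ shows that the three vertices have the same largest distance to the other two. So the two longest sides of every triangle are equal, which is the ultrametric inequality.

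Conversely, let $\mathcal Z$ be ultrametric, let $z$ be greedy, and let $y$ satisfy $r=\rho_y(\mu)>0$. For every $x$,
$$r|x-z|\le\max\{r|x-y|,\,r|z-y|\}\le\varepsilon+\max\{\langle\mu,y-x\rangle,\langle\mu,y-z\rangle\}\le\varepsilon+\langle\mu,z-x\rangle.$$
Hence $\rho_z(\mu)\ge\rho_y(\mu)$. ∎
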